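# Nearly tight multi-pass space bounds for counting triangles with a noisy edge-triangle oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-triangle oracle tells a streaming algorithm whether the current edge lies in some triangle. We study such an oracle when each answer is wrong, independently, with an unknown probability of at most a constant $\eta<1/2$. Consider graphs with $n$ vertices, at most $m$ edges and at least $T$ triangles, where $T$ is at most a small constant times $m$. Without an oracle, approximating the triangle count in a constant number of passes needs $\Omega(m/\sqrt T)$ space. With the noisy oracle, three passes and

$$\tilde O\left(m/T^{2/3}+\min\{n,\ m/\sqrt T\}\right)$$

space suffice. For every constant $\eta>0$ we prove a matching constant-pass lower bound, for streams whose order may depend on the oracle's answers. It holds even when all degrees are known. The two bounds differ by polylogarithmic factors if $m\le n^2e^{-c_0\sqrt{\ln n}}$, where $c_0$ is an absolute constant, and by $n^{o(1)}$ otherwise. If false positives occur at one known rate, four passes and $\tilde O(m/T^{2/3}+\sqrt m)$ space suffice. The algorithms spend exponential time between passes.

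## 1. Introduction

Estimating the number of triangles in a stream of edges has been a basic problem of graph streaming since [3]. For a graph with $m$ edges and $T\le m$ triangles, two passes and $\tilde O(m/\sqrt T)$ space are enough [9, 20], and no constant number of passes does substantially better [5, 9]. Further savings require extra information about the input.

One source of such information is a predictor trained on earlier data. Chen et al. [7] used a predictor of the edges that lie in many triangles to save a pass, and their space bound still contains the term $m/\sqrt T$. Jowhari and Rahmati [16] introduced the *edge-triangle oracle*, which says whether an edge lies in any triangle at all. An exact oracle of this kind lets the algorithm discard all but $3T$ edges. Combining it with a degree oracle, they obtained $\tilde O(\sqrt m)$ space in two passes.

Trained oracles make mistakes. Those built in [16] are between 81% and 94% accurate, and the two that fall below 90% lose to an algorithm with no oracle. The authors identify this dependence on accuracy as a key limitation. Discarding edges cannot overcome it: under a constant error rate, a constant fraction of the useless edges survives and a constant fraction of the triangles is destroyed. This leaves open whether an oracle of constant accuracy can save more than a constant factor of space.

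We show that it can, for any constant accuracy above 50%, provided that the errors are independent. We also determine the size of the saving. For example, in a graph with $\Theta(n^2)$ edges and $n^{3/2}$ triangles, a 51%-accurate oracle reduces the space from $\tilde\Theta(n^{5/4})$ to $\tilde\Theta(n)$.

### 1.1. Preliminaries

The input is a simple graph $G=(V,E)$ with $V=[n]$ and at most $m$ edges, given as an insertion-only stream. It has $T(G)$ triangles, of which $t_e$ contain the edge $e$. We write $S=\{e:t_e>0\}$, so that $|S|\le 3T(G)$.

**Definition 1.1 (Noisy Edge-Triangle Oracle).** Let $0\le\eta<1/2$. An *$\eta$-noisy oracle* gives each edge $e$ a label $z_e\in\{+1,-1\}$. The correct label is $+1$ if $e\in S$ and $-1$ otherwise. The labels are independent, and $z_e$ is incorrect with probability $\eta_e\le\eta$. The numbers $\eta_e$ may depend on $G$ and are unknown to the algorithm.

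This is bounded noise in the sense of Massart and Nédélec [19]. We put $\gamma=1-2\eta$, and assume, by decreasing $\gamma$ by a factor of at most two, that $1/\gamma$ is an integer.

Each label is drawn once and is shown whenever its edge appears in the stream. The oracle cannot be asked about other pairs of vertices. The order of the stream is arbitrary. It may depend on the labels, but not on the algorithm's coins.

**Definition 1.2 (Uniform False Positives).** An $\eta$-noisy oracle has *uniform false positives* if $\eta_e=\beta$ for all $e\notin S$, where $\beta$ is known to the algorithm.

The algorithm is given $n,m,\eta$ and a number $T$ with $1\le T\le T(G)$. It *approximates $T(G)$ within $1\pm\epsilon$* if its output is within $\epsilon T(G)$ of $T(G)$ with probability at least $2/3$ over the labels and its own coins. Space is measured in bits. The notation $\tilde O$ hides factors polynomial in $\log n$, $1/\epsilon$ and $1/\gamma$, and also in $1/\delta$ when a failure probability $\delta$ appears.

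The following standard lemma lets us work with additive error.

**Lemma 1.3 (Guessing).** Let $s$ be nonincreasing. Suppose that for all $\tau\ge1$ and $\epsilon,\delta\in(0,1)$ there is a $P$-pass algorithm that always uses $\tilde O(s(\tau))$ space and, if $T(G)\le\tau$, outputs $T(G)\pm\epsilon\tau$ with probability at least $1-\delta$. Then $T(G)$ can be approximated within $1\pm\epsilon$ in $P$ passes and $\tilde O(s(T))$ space.

*Proof.* Assume $\epsilon\le1/3$. Run the algorithm in parallel for $\tau=2^jT$, $0\le j\le\lceil3\log_2n\rceil$, with error $\epsilon\tau/4$ and $\delta=\Theta(1/\log n)$. By a union bound, all runs with $\tau\ge T(G)$ succeed with probability at least $2/3$. Return the output of the largest $\tau$ whose output is at least $\tau/3$.

Some guess lies in $[T(G),2T(G)]$, and it passes this test. Hence the chosen $\tau$ is at least $T(G)$. It also satisfies $T(G)\ge\tau/3-\tau/12=\tau/4$, so the error is at most $\epsilon T(G)$. □

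### 1.2. Previous Work

Table 1 lists the most relevant bounds for arbitrary order streams.

**Table 1.** Earlier algorithms, for constant $\epsilon$.

| Ref. | Space | Pass | Oracle |
|---|---|---|---|
| [9, 20] | $\tilde O(m/\sqrt T)$ | 2 | none |
| [14] | $\tilde O(m^{3/2}/T)$ | 3 | none |
| [7] | $\tilde O(m/\sqrt T+\sqrt m)$ | 1 | heavy-edge, exact or noisy |
| [16] | $\tilde O(\sqrt m)$ | 2 | exact edge-triangle and degree |

Multi-pass lower bounds without an oracle appear in [5, 9]. Space $\tilde O(m/T^{2/3})$ was known for graphs in which no edge or vertex lies in too many triangles [15, 18], and for two passes over adjacency list streams [17]. We assume neither.

Independent, slightly biased predictions have been studied for Max-Cut and other optimization problems, both offline [1, 8] and in streams [10, 11]. Those predictions describe an optimal solution. We know of no earlier space bound for an edge-triangle oracle that errs.

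### 1.3. Our Results

Table 2 summarizes our bounds. Here $\bar m=\min\{m,\ n^2e^{-c_0\sqrt{\ln n}}\}$, where $c_0$ is the constant in Lemma 3.2.

**Table 2.** Bounds in this work. The lower bound assumes constant $\eta>0$ and $T\le\kappa m$, where $\kappa>0$ depends on $\eta$.

| Result | Space | Pass | Oracle |
|---|---|---|---|
| Theorem 2.3 | $\tilde O(m/T^{2/3}+\min\{n,m/\sqrt T\})$ | 3 | noisy |
| Theorem 2.4 | $\tilde O(m/T^{2/3}+\sqrt m)$ | 4 | noisy, uniform false positives |
| Theorem 3.4 | $\Omega\big((\bar m/T^{2/3}+\min\{n,m/\sqrt T\})/P\big)$ | $P$ | noisy, and exact degree |

The algorithms rest on one observation: every edge inside the neighborhood of a vertex lies in a triangle. The triangles that defeat wedge sampling come from dense parts of neighborhoods. These parts show up in a small vertex sample as dense subgraphs with mostly positive labels, even when the common neighbor is not sampled. We recover all of them at once while accepting few other edges.

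For the recovery we use the exponential mechanism of McSherry and Talwar [21], together with the principle that a private selection cannot overfit its data [12]. The wedge sampling is that of Jayaram and Kallaugher [15]. Vertex sampling for triangles is used in [18], and the separation into heavy and light objects follows [13, 20].

## 2. Algorithms

We first describe the recovery procedure and then use it in two streaming algorithms.

### 2.1. Denoising a stored subgraph

Let $H$ be a fixed subgraph of $G$ on the vertex set $[n]$, whose $h$ edges are stored with their labels. For $U\subseteq[n]$, let $E_H(U)$ be the set of edges of $H$ inside $U$. For an edge set $F$, let $z(F)=\sum_{e\in F}z_e$.

A sequence $\mathbf U=(U_1,\dots,U_j)$ of nonempty vertex sets, with $j\ge0$, is *admissible* if each $E_H(U_i)$ contains at least $|U_i|$ edges that lie in no earlier $E_H(U_{i'})$. Put

$$F(\mathbf U)=\bigcup_iE_H(U_i),\qquad \omega(\mathbf U)=(3n)^{-\sum_i|U_i|},\qquad \lambda=1+\gamma/4 .$$

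> **Algorithm 1** Denoise($H$).
>
> 1. Choose an admissible $\mathbf U$ with probability proportional to $W(\mathbf U)=\omega(\mathbf U)\lambda^{z(F(\mathbf U))}$.
> 2. **return** $F=F(\mathbf U)$.

An admissible sequence has $\sum_i|U_i|\le h$. After clearing a common denominator, the weights are integers of $\tilde O(h+1)$ bits. We can therefore sample $\mathbf U$ in $\tilde O(h+1)$ space by enumerating the sequences twice. This takes exponential time.

**Lemma 2.1.** With expectations over the labels and the choice of $\mathbf U$, the following hold.

(a) $\mathbb E|F|\le 3\gamma^{-1}|S\cap E(H)|+8\gamma^{-2}$.

(b) For every fixed $U\subseteq[n]$ with $E_H(U)\subseteq S$, we have $\mathbb E|E_H(U)\setminus F|\le10\gamma^{-2}|U|\ln(4n)$.

*Proof.* We first show that a label keeps its bias after we condition on the output. Let $\mathcal A$ be an event determined by $\mathbf U$, and fix an edge $e$ of $H$. Changing $z_e$ from $-1$ to $+1$ multiplies every weight by $1$ or $\lambda^2$. It therefore changes the probability of $\mathcal A$ by a factor between $\lambda^{-2}$ and $\lambda^2$, and $\lambda^2\le1+\gamma$.

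Let $a$ be the probability that $\mathcal A$ holds and $z_e$ is correct. Let $b$ be the probability that $\mathcal A$ holds and $z_e$ is incorrect. Since $z_e$ is independent of the other labels,

$$b\le\frac{1-\gamma}{1+\gamma}\,\lambda^2a\le(1-\gamma)a .$$

Thus $a-b\ge\gamma a\ge\frac\gamma2(a+b)$, which means that

$$\mathbb E[z_e\mathbf 1_{\mathcal A}]\ge\tfrac\gamma2\Pr[\mathcal A]\ \text{ if } e\in S,\qquad \mathbb E[z_e\mathbf 1_{\mathcal A}]\le-\tfrac\gamma2\Pr[\mathcal A]\ \text{ if } e\notin S.\tag{1}$$

(a) The sum of $(3n)^{-|U|}$ over nonempty sets $U$ is at most $\sum_{i\ge1}3^{-i}=1/2$. Hence $\sum_{\mathbf U}\omega(\mathbf U)\le2$. The empty sequence has weight $1$, so for every labeling

$$\mathbb E\big[\lambda^{-z(F)}\mid z\big]=\frac{\sum_{\mathbf U}\omega(\mathbf U)}{\sum_{\mathbf U}W(\mathbf U)}\le2 .$$

Jensen's inequality and $\ln\lambda\ge\gamma/5$ give $\mathbb E\,z(F)\ge-4/\gamma$. Applying (1) to the events $\{e\in F\}$ with $e\notin S$ gives

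$$\mathbb E\,z(F)\le|S\cap E(H)|-\tfrac\gamma2\,\mathbb E|F\setminus S| .$$

So $\mathbb E|F\setminus S|\le2\gamma^{-1}|S\cap E(H)|+8\gamma^{-2}$, and (a) follows.

(b) Assume $U\ne\emptyset$ and let $D=E_H(U)\setminus F$. If $|D|\ge|U|$, appending $U$ to $\mathbf U$ gives an admissible sequence of weight $W(\mathbf U)(3n)^{-|U|}\lambda^{z(D)}$. Appending is injective, so the new weights sum to at most the total weight. Therefore

$$\mathbb E\big[\lambda^{z(D)}\mathbf 1_{|D|\ge|U|}\mid z\big]\le(3n)^{|U|}.$$

If $|D|<|U|$, then $\lambda^{z(D)}\le n^{|U|}$. Altogether $\mathbb E\,\lambda^{z(D)}\le(4n)^{|U|}$, and Jensen's inequality gives $\mathbb E\,z(D)\le5\gamma^{-1}|U|\ln(4n)$.

Every edge of $E_H(U)$ is in $S$. Applying (1) to the events $\{e\notin F\}$ gives $\mathbb E\,z(D)\ge\frac\gamma2\mathbb E|D|$, which proves (b). □

### 2.2. An algorithm with a noisy oracle

We estimate the number of triangles in $G'=G[C]$, where $C$ is a stored set of at most $N$ vertices. Theorem 2.3 takes $C=V$, and Theorem 2.4 takes a smaller set.

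Given $\tau\ge1$ and $\epsilon,\delta\in(0,1)$, put

$$\alpha=\frac{\epsilon\delta}{100},\quad \theta=\frac{\tau^{1/3}}\alpha,\quad p=\frac K{\tau^{1/3}},\quad q=\min\Big\{1,\frac{30\ln(4n/\delta)}{\theta^2}\Big\},\quad r=\frac1{\alpha^2p^2\tau}.$$

Here $K$ is the least number that is at least $60\alpha^{-4}\gamma^{-2}\ln(4n)$ and makes $p$ an integer power of two. Note that $r\le1$. If $p\ge1$, we store the whole graph, which has at most $K^2m/\tau^{2/3}$ edges. So assume $p<1$.

Let $t'_e$ and $t'_v$ count the triangles of $G'$ that contain an edge $e$ or a vertex $v$. An edge of $G'$ is *heavy* if $t'_e>\theta$. Let $E_0$ contain each edge of $G$ independently with probability $q$. A vertex of $G'$ is *heavy* if its neighborhood in $G'$ spans more than $2q\theta^2$ edges of $E_0$. All other edges and vertices of $G'$ are *light*.

We count two disjoint types of triangles of $G'$.

- A triangle has **type A** if it has a light vertex whose two edges in the triangle are light. The smallest such vertex is its *center*.
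- A triangle has **type B** if exactly two of its edges are heavy and both ends of the third edge are light. The third edge is its *base*.

> **Algorithm 2** $\tilde O(m/\tau^{2/3}+N)$-Space, 3-Pass Algorithm.
>
> **Pass 1:**
>
> 1. Use a 4-wise independent hash function to put each vertex of $V$ in $R$ with probability $p$.
> 2. Store the edges of $G[R]$, with their labels, as $H$. Store $E_0$.
> 3. For each edge and each of its two orientations $(c,u)$ with $c\in R$, store the arc $(c,u)$ independently with probability $p$.
> 4. At the end of the pass, set $F\leftarrow$ Denoise($H$).
> 5. Put each pair $(e,w)\in F\times C$ in $Q$ independently with probability $r$.
>
> **Pass 2:**
>
> 6. When an edge $\{u,v\}$ of $G'$ arrives, add $(c,\{u,v\})$ to $L_A$ for every $c\in C$ with both arcs $(c,u)$ and $(c,v)$ stored.
> 7. For each $(\{u,v\},w)\in Q$ with $u,v\in C$, watch for the edges $\{u,w\}$ and $\{v,w\}$. If both arrive, add the pair to $L_B$.
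>
> **Pass 3:**
>
> 8. Store the neighborhood in $G'$ of every vertex that occurs in $L_A$ or $L_B$.
> 9. $Z_A\leftarrow p^{-3}\cdot\#\{(c,e)\in L_A$ of type A with center $c\}$.
> 10. $Z_B\leftarrow(p^2r)^{-1}\cdot\#\{(e,w)\in L_B$ of type B with base $e\}$.
> 11. **return** $Z=Z_A+Z_B$.

The neighborhoods stored in line 8, together with $E_0$, determine the type, center and base of every listed triangle. The algorithm stops and returns $0$ if its memory exceeds a limit specified in the next proof.

**Lemma 2.2.** Let $C$ be independent of the coins of Algorithm 2; it may depend on the stream and the labels. The algorithm always uses $\tilde O(m/\tau^{2/3}+N)$ space. If $T(G)\le\tau$, then $|Z-T(G')|\le\epsilon\tau$ with probability at least $1-\delta$.

*Proof.* Assume $T(G)\le\tau$, and ignore the memory limit for now. Let $\mathcal G$ be the event that every heavy vertex has $t'_v>\theta^2$ and every light vertex has $t'_v<4\theta^2$. Chernoff bounds and a union bound give $\Pr[\mathcal G]\ge1-\delta/4$.

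In the first three steps we condition on the labels, the stream, $C$ and $E_0$, and assume $\mathcal G$. This fixes the types and leaves the distribution of the other samples unchanged.

*Triangles of neither type.* There are at most $3\tau/\theta=3\alpha\tau^{2/3}$ heavy edges and at most $3\tau/\theta^2=3\alpha^2\tau^{1/3}$ heavy vertices. A triangle of neither type falls in one of three cases:

- it has three heavy edges;
- it has one or two heavy edges, and one of them is opposite a heavy vertex;
- it has no heavy edge, and all three vertices are heavy.

A graph with $x$ edges has at most $x^{3/2}$ triangles. The number of triangles of neither type is therefore at most

$$\big((3\alpha)^{3/2}+9\alpha^3+27\alpha^6/6\big)\tau\le19\alpha\tau .$$

*Type A.* A type A triangle is counted with probability $p^3$, so $\mathbb E Z_A$ is the number of these triangles. Triangles with different centers are counted independently of each other. A type A triangle shares an arc with at most $2\theta$ others and shares its center with at most $4\theta^2$ others. Since $K\ge\alpha^{-4}$,

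$$\operatorname{Var}Z_A\le\tau\Big(\frac1{p^3}+\frac{2\theta}{p^2}+\frac{4\theta^2}p\Big)=\tau^2\Big(\frac1{K^3}+\frac2{\alpha K^2}+\frac4{\alpha^2K}\Big)\le7\alpha^2\tau^2 .$$

*Type B without denoising.* Imagine that the coins of line 5 are tossed in advance for all pairs in $E\times V$. Let $Z_B^*$ be the value that $Z_B$ would take if $F$ were replaced by $E(H)$. Then $Z_B^*\ge Z_B$.

Each type B triangle contributes to $Z_B^*$ with probability $p^2r$, so $\mathbb E Z_B^*$ is the number of these triangles. Two triangles with disjoint bases contribute independently. A type B triangle shares its base with at most $\theta$ others, and its base meets the bases of at most $8\theta^2$ others. Hence

$$\operatorname{Var}Z_B^*\le\tau\Big(\frac1{p^2r}+\frac\theta{p^2}+\frac{8\theta^2}p\Big)\le10\alpha^2\tau^2 .$$

*The loss from denoising.* We now drop the conditioning. For $w\in V$, let

$$U_w=\{u\in R:\ \{u,w\}\in E,\ t_{\{u,w\}}>\theta\}.$$

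These sets use triangle counts in $G$, so they depend only on $G$ and $R$. Every edge inside $U_w$ forms a triangle with $w$, and hence $E_H(U_w)\subseteq S$.

Suppose a type B triangle has its base in $H$ and has third vertex $w$. Since $t'_e\le t_e$, its base belongs to $E_H(U_w)$. Averaging first over the coins of line 5, we get

$$\mathbb E[Z_B^*-Z_B]\le p^{-2}\sum_w\mathbb E|E_H(U_w)\setminus F| .$$

The set $R$ is independent of the labels, so Lemma 2.1(b) applies for each fixed $R$. At most $3\alpha\tau^{2/3}$ edges have $t_e>\theta$, which gives $\mathbb E\sum_w|U_w|\le6\alpha\tau^{2/3}p$. Thus

$$\mathbb E[Z_B^*-Z_B]\le\frac{60\ln(4n)}{\gamma^2K}\,\alpha\tau\le\alpha\tau .$$

Combining the four steps,

$$\mathbb E\big[|Z-T(G')|\,\mathbf 1_{\mathcal G}\big]\le(19+\sqrt7+\sqrt{10}+1)\alpha\tau\le26\alpha\tau .$$

By Markov's inequality, the error exceeds $\epsilon\tau$ with probability at most $\delta/4+0.26\delta$.

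*Space.* In expectation, lines 2 and 3 store at most $3mp^2+mq=\tilde O(m/\tau^{2/3})$ edges and arcs. Since $\mathbb E|S\cap E(H)|\le3\tau p^2$, Lemma 2.1(a) gives

$$\mathbb E|Q|\le rN\big(9\tau p^2/\gamma+8/\gamma^2\big)\le N\big(9\alpha^{-2}\gamma^{-1}+8\gamma^{-2}\big).$$

Also $\mathbb E|L_A|\le3\tau p^3=3K^3$ and $\mathbb E|L_B|\le3\tau p^2r=3\alpha^{-2}$. Each listed triangle costs $\tilde O(N)$ space in line 8.

The expected total space is thus $\tilde O(m/\tau^{2/3}+N)$. We set the memory limit to $4/\delta$ times this bound. This adds at most $\delta/4$ to the failure probability. □

**Theorem 2.3.** For every $\eta<1/2$, there is a 3-pass algorithm that uses an $\eta$-noisy edge-triangle oracle and approximates $T(G)$ within $1\pm\epsilon$ in space

$$\tilde O\big(m/T^{2/3}+\min\{n,\ m/\sqrt T\}\big).$$

*Proof.* If $n>m/\sqrt T$, ignore the oracle and use the 2-pass algorithm of [20], which takes $\tilde O(m/\sqrt T)$ space. Otherwise, apply Lemma 2.2 with $C=V$ and then Lemma 1.3. □

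### 2.3. An algorithm for uniform false positives

When false positives have a common known rate, their expected contribution at each vertex can be subtracted. An extra pass then finds a small set $C$ that contains every vertex with many edges in $S$. The triangles that are not inside $C$ can be counted by wedge sampling.

We use two standard summaries.

- Applied to the endpoints of the edges, the Misra–Gries algorithm [22] with $\lceil2m/D\rceil$ counters returns a set of at most that size containing every vertex of degree greater than $D$.
- Count-Sketch [6] maintains a vector $f\in\mathbb R^n$ with $O(b\log(n/\delta))$ counters. With probability at least $1-\delta$, its estimate satisfies $\|\hat f-f\|_\infty^2\le\|f_{-b}\|_2^2/b$. Here $f_{-b}$ is $f$ with its $b$ entries of largest magnitude removed.

**Theorem 2.4.** For every $\eta<1/2$, there is a 4-pass algorithm that uses an $\eta$-noisy edge-triangle oracle with uniform false positives and approximates $T(G)$ within $1\pm\epsilon$ in space $\tilde O(m/T^{2/3}+\sqrt m)$.

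*Proof.* We apply Lemma 1.3, so let $T(G)\le\tau$. Put $\sigma=\max\{\tau^{1/3},\ \min\{\tau,m\}/\sqrt m\}$. Then

$$1\le\sigma^2\le\tau,\qquad \frac{|S|}\sigma\le3\sqrt m,\qquad \frac m{\sigma^2}\le\frac m{\tau^{2/3}},\qquad \frac{m\sigma}\tau\le\frac m{\tau^{2/3}}+\sqrt m .\tag{2}$$

Let $d_v$ be the degree of $v$ and $s_v$ the number of edges of $S$ at $v$. Call $v$ *large* if $s_v>\sigma$. There are at most $6\sqrt m$ large vertices.

*Finding $C$ (pass 1).* Define

$$f_v=\sum_{e\ni v}(\mathbf 1_{z_e=+1}-\beta),\qquad D=\frac{\gamma^2\sigma^2}{2\ln(n/\delta)},\qquad b=\Big\lceil\frac{400(\sqrt m+m/\sigma^2)}{\gamma^2\delta}\Big\rceil .$$

Run both summaries with these parameters. Let $C$ consist of the output of Misra–Gries and all vertices with $\hat f_v\ge\gamma\sigma/4$.

We have $\gamma s_v\le\mathbb Ef_v\le s_v$ and $\operatorname{Var}f_v\le d_v$. By Hoeffding's inequality, with probability at least $1-\delta$, every large vertex of degree at most $D$ has $f_v\ge\gamma\sigma/2$. Moreover,

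$$\mathbb E\sum_{v\text{ not large}}f_v^2\le\sum_v(\sigma s_v+d_v)\le2\sigma|S|+2m\le\delta b(\gamma\sigma/8)^2 .$$

So with probability at least $1-\delta$, the sum on the left is at most $b(\gamma\sigma/8)^2$. Since $b\ge6\sqrt m$, a successful Count-Sketch then has error at most $\gamma\sigma/8$.

On these three events, $C$ contains every large vertex. Each vertex selected through $\hat f$ has $f_v\ge\gamma\sigma/8$, so there are at most $6\sqrt m+b\le2b$ of them. Thus

$$|C|\le N:=\lceil2m/D\rceil+2b=\tilde O(m/\tau^{2/3}+\sqrt m).$$

If $C$ comes out larger, we truncate it to $N$ vertices.

*Triangles inside $C$ (passes 2–4).* Run Algorithm 2 with fresh coins. Lemma 2.2 applies because it allows $C$ to depend on the labels.

*The other triangles (passes 2–3).* Define the center of such a triangle to be its smallest vertex outside $C$. A center is not large. It therefore lies in at most $\sigma^2$ triangles, and each edge at it lies in at most $\sigma$ triangles.

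With $\alpha$ as before, put

$$p'=\min\{1,\ \sigma^2/(\alpha^2\tau)\},\qquad q'=\min\{1,\ 1/(\alpha^2\sigma)\},$$

and round $p'$ up to a power of two. Sample vertices pairwise independently with probability $p'$. In pass 2, store each arc leaving a sampled vertex independently with probability $q'$. In pass 3, count the triangles whose two arcs from the center were stored, and divide by $p'q'^2$.

This estimator is unbiased. As for type A, its variance is at most

$$\tau\Big[\Big(\frac1{p'q'^2}-1\Big)+2\sigma\Big(\frac1{p'q'}-1\Big)+\sigma^2\Big(\frac1{p'}-1\Big)\Big]\le4\alpha^2\tau^2 .$$

To check the last inequality when $p'<1$, use $1/p'\le\alpha^2\tau/\sigma^2$ and $1/q'\le\sigma$. When $p'=1>q'$, use $1/q'=\alpha^2\sigma$ and $\sigma^2\le\tau$. When $p'=q'=1$, the left side is zero.

The expected number of stored arcs is at most $2mp'q'=\tilde O(m\sigma/\tau)$. We stop if it is exceeded by a factor $1/\delta$.

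By Chebyshev's inequality and a union bound, the sum of the two estimates is within $2\epsilon\tau$ of $T(G)$ with probability at least $1-6\delta$. The space bound follows from (2). Rescaling $\epsilon$ and $\delta$ finishes the proof. □

## 3. Lower Bounds

A reduction from communication complexity must supply the labels as well as the edges. The players do not know which edges lie in triangles, yet their labels must have the distribution required by Definition 1.1. We arrange that one player's positive edges form a random subset of a block, while the other player holds the rest of that block. Whenever the whole block is present, the positive edges are distributed exactly as false positives.

Throughout this section, $\eta\in(0,1/2)$ is constant and implicit constants may depend on it.

### 3.1. Two known results

**Lemma 3.1 (Gap-$\ell_\infty$ [2]).** Alice holds $x\in\{0,\dots,4\}^M$ and Bob holds $y\in\{0,\dots,4\}^M$. They are promised that either $|x_i-y_i|\le1$ for all $i$, or this holds for all but one index, at which $|x_i-y_i|=4$. Deciding which case holds with a sufficiently small constant error requires $\Omega(M)$ bits of communication, even with shared randomness.

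The direct-sum proof in [2] uses only inputs of this form; see also [23, Section 6].

**Lemma 3.2 (Ruzsa–Szemerédi graphs [4, 24]).** There is a constant $c_0$ such that, for every $\nu\ge3$, some tripartite graph on $\nu$ vertices is an edge-disjoint union of at least $\nu^2e^{-c_0\sqrt{\ln\nu}}$ triangles and contains no other triangle.

### 3.2. Simulating the oracle

A *template of length $M$* is a tripartite graph $\Gamma$ whose edges are partitioned into $E_*,X_1,Y_1,\dots,X_M,Y_M$ so that the following conditions hold. We write $T_*\ge1$ for the number of triangles in $E_*$.

1. Every edge of $E_*$ lies in a triangle of $E_*$.
2. Every other triangle of $\Gamma$ lies in $E_*\cup X_i\cup Y_i$ for some $i$, and uses an edge of $X_i$ and an edge of $Y_i$.
3. Fix $i$, and mark each edge of $X_i\cup Y_i$ independently with probability $\eta$. With probability at least $0.99$, the marked edges together with $E_*$ form at least $2T_*$ triangles, and every marked edge lies in one of them.

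**Lemma 3.3.** Let $\Gamma$ be a template of length $M$ with at most $n/7$ vertices, at most $m/7$ edges, and $T_*\ge T$. Any $P$-pass algorithm that approximates $T(G)$ within $1\pm\frac14$ for every $\eta$-noisy oracle uses $\Omega(M/P)$ space, even with an exact degree oracle.

*Proof.* Let $(x,y)$ be an input from Lemma 3.1. The players use shared randomness to mark each edge outside $E_*$ independently with probability $\eta$. Each edge has an owner, who decides whether it is *active* according to Table 3.

**Table 3.** The reduction.

| Edge | Owner | Active when | Label |
|---|---|---|---|
| in $E_*$ | Alice | always | $+1$ |
| marked, in $X_i$ | Alice | $x_i=0$ | $+1$ |
| unmarked, in $X_i$ | Bob | $y_i\le1$ | $-1$ |
| marked, in $Y_i$ | Bob | $y_i=4$ | $+1$ |
| unmarked, in $Y_i$ | Alice | $x_i\ge3$ | $-1$ |

For now, let the input graph consist of the active edges, with Alice's edges first.

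*Close indices.* Suppose $|x_i-y_i|\le1$. An active edge in $X_i$ implies $y_i\le1$, and an active edge in $Y_i$ implies $x_i\ge3$. These cannot both hold. By condition 2, no edge of $X_i\cup Y_i$ lies in an active triangle.

If such an index has $x_i=0$, then all of $X_i$ is active, and we call $X_i$ *full*. Likewise, $Y_i$ is *full* if $y_i=4$. The active edges of a set that is not full all carry the correct label $-1$.

*The far index.* Suppose $(x_i,y_i)=(0,4)$. The active edges of $X_i\cup Y_i$ are exactly the marked ones. By condition 3, with probability at least $0.99$ their labels are correct and the graph has at least $2T_*$ triangles.

*Validity of the labels.* Suppose all indices are close, except possibly one with $(x_i,y_i)=(0,4)$. Condition on all marks outside the full sets, and assume the event in condition 3 for the far index. The active graph is now fixed.

Edges of full sets lie in no triangle and have label $+1$ independently with probability $\eta$. All other labels are correct. The labels therefore come from an $\eta$-noisy oracle, with $\eta_e=\eta$ on the full sets and $\eta_e=0$ elsewhere. The order of the stream is a function of these labels.

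*Hiding the degrees.* Orient the edges of $\Gamma$ cyclically between its three parts. Replace each vertex $u$ by seven vertices $(u,a)$, $a\in\mathbb Z_7$. For each oriented edge $(u,v)$, its owner inserts the seven edges $\{(u,a),(v,\pi(a))\}$, where

- $\pi(a)=a+1$ if the edge is inactive;
- $\pi$ fixes $0$ and acts as the cycle $(1\,2\,3\,4\,5\,6)$ if the edge is active.

For an active edge, the copy $\{(u,0),(v,0)\}$ receives the label in Table 3. All other inserted edges receive $-1$.

A triangle in the new graph projects to a cyclically oriented triangle of $\Gamma$. Each of its edges advances $a$ by $0$, $1$ or $2$ modulo $7$, so the triangle closes only if all three advances are $0$. An advance is $0$ only for an active edge at $a=0$. The new triangles are thus exactly the active triangles in the copy $a=0$, and the labels remain valid.

The degree of $(u,a)$ always equals the degree of $u$ in $\Gamma$. Both players can therefore answer all degree queries.

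*The protocol.* An algorithm with $s$ bits of memory can be simulated with $O(Ps)$ bits of communication. The players test whether its output exceeds $1.4T_*$.

If all indices are close, the graph has exactly $T_*$ triangles and the test rejects with probability at least $2/3$. If some index equals $(0,4)$, the test accepts with probability at least $0.99\cdot\frac23=0.66$. A constant number of repetitions, with fresh marks and coins, reduces the error to any desired constant.

Finally, the players run this procedure on both $(x,y)$ and $(4-x,4-y)$, and accept if either run accepts. Any simulation that exceeds $s$ bits is stopped. This also detects an index equal to $(4,0)$, so Lemma 3.1 gives $Ps=\Omega(M)$. □

### 3.3. Two templates

**Theorem 3.4.** For every $\eta\in(0,1/2)$ there is $\kappa>0$ with the following property. Let $m\le\binom n2$ and $1\le T\le\kappa m$, and put $\bar m=\min\{m,\ n^2e^{-c_0\sqrt{\ln n}}\}$. Suppose a $P$-pass algorithm approximates $T(G)$ within $1\pm\frac14$ for every $\eta$-noisy oracle and every stream order, including orders that depend on the labels. Then it uses

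$$\Omega\left(\frac1P\Big(\frac{\bar m}{T^{2/3}}+\min\Big\{n,\frac m{\sqrt T}\Big\}\Big)\right)$$

space, even with an exact degree oracle.

*Proof.* We give one template for each term. Let $k_0$ be a sufficiently large constant depending on $\eta$, and then take $\kappa$ sufficiently small. Since $m\ge1/\kappa$, both $m$ and $n$ are large.

*The second term.* Put $k=\max\{k_0,\lceil\sqrt T\rceil\}$ and $h=\lceil4/\eta^2\rceil$. Let $E_*$ consist of a complete bipartite graph between sets $A,B$ of size $k$, together with one vertex joined to all of $A\cup B$. Then $T_*=k^2$.

For each $i\le M$, add $h$ new vertices. Let $X_i$ consist of all edges from them to $A$, and $Y_i$ of all edges from them to $B$. Conditions 1 and 2 hold by construction.

Except with probability $2he^{-\eta k/8}\le0.01$, each of the $h$ vertices has at least $\eta k/2$ marked edges to each side. Every marked edge then lies in a triangle, and there are at least $h\eta^2k^2/4\ge T_*$ new triangles. This is condition 3.

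The template has $2k+1+Mh$ vertices and $k^2+2k+2khM$ edges. For small $\kappa$, we have $2k+1\le n/14$ and $k^2+2k\le m/14$. We may therefore take

$$M=\Big\lfloor\min\Big\{\frac n{14h},\frac m{28kh}\Big\}\Big\rfloor=\Omega\big(\min\{n,\ m/\sqrt T\}\big).$$

*The first term.* Put $j=\lceil T^{1/3}\rceil$, $k=\max\{k_0,\lceil2j/\eta^2\rceil\}$ and $\nu=\lfloor n/(14k)\rfloor$. Since $k=O(n^{2/3})$, the number $\nu$ is large. From the graph of Lemma 3.2, keep

$$M=\Big\lfloor\min\Big\{\frac m{42k^2},\ \nu^2e^{-c_0\sqrt{\ln\nu}}\Big\}\Big\rfloor=\Omega(\bar m/T^{2/3})$$

triangles. Replace each vertex by $k$ copies and each remaining edge by a complete bipartite graph.

The $i$th triangle becomes a copy of $K_{k,k,k}$. Let $X_i$ consist of two of its three bipartite graphs, and let $Y_i$ be the third. Let $E_*$ be a copy of $K_{j,j,j}$ on new vertices, so that $T_*=j^3$. Condition 1 is immediate. Condition 2 holds because the original graph has no other triangles.

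Consider the marked subgraph of one $K_{k,k,k}$. Except with probability $3k^2e^{-\eta^2k/8}\le0.01$, any two vertices in different parts have at least $\eta^2k/2$ common neighbors in it. Then every marked edge lies in at least $\eta^2k/2$ marked triangles. Every vertex also has at least $\eta^2k/2$ marked edges to each other part. The number of marked triangles is thus at least $k(\eta^2k/2)^2\ge j^3$, which gives condition 3.

This template has $k\nu+3j\le n/7$ vertices and $3k^2M+3j^2\le m/7$ edges. Applying Lemma 3.3 to both templates proves the theorem. □

Theorems 2.3 and 3.4 together give the main result.

**Corollary 3.5.** Fix $\eta\in(0,1/2)$, $\epsilon\in(0,1/4]$ and $P\ge3$. Let $m\le\binom n2$ and $1\le T\le\kappa m$. If $m\le n^2e^{-c_0\sqrt{\ln n}}$, then in the model of Section 1.1 the $P$-pass space complexity of approximating $T(G)$ within $1\pm\epsilon$ is

$$\tilde\Theta\big(m/T^{2/3}+\min\{n,\ m/\sqrt T\}\big),$$

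with or without a degree oracle. For larger $m$, the same expression is correct up to a factor $e^{O(\sqrt{\log n})}$.

### 3.4. Discussion

To measure the benefit of the oracle, we need the oracle-free bound $\Omega(m/\sqrt T)$ at every density. The usual disjointness construction (compare [5, 9]) gives it for all $T\le m/100$.

Put $k=\lceil\sqrt T\rceil$. Take $\lfloor\sqrt m/(4k)\rfloor$ disjoint complete bipartite graphs $A_j\times B_j$ with sides of size $k$, and join one extra vertex to $A_1\cup B_1$. Add $\lfloor\sqrt m/4\rfloor$ further vertices $w$. Alice joins $w$ to $A_j$ for each pair $(w,j)$ in her set, and Bob joins $w$ to $B_j$ for each pair in his.

This graph has at most $\sqrt m\le n$ vertices and at most $m$ edges. It has $k^2$ triangles if the sets are disjoint and at least $2k^2$ otherwise. There are $\Omega(m/\sqrt T)$ pairs, so the linear lower bound for set disjointness [2] proves the claim for any constant number of passes.

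The effect of a noisy oracle is therefore governed by the average degree $m/n$. Up to the factors in Corollary 3.5, there are three ranges.

- If $m/n\le T^{1/2}$, the oracle saves nothing in the worst case.
- If $T^{1/2}\le m/n\le T^{2/3}$, the space falls from $m/\sqrt T$ to $n$.
- If $m/n\ge T^{2/3}$, the space falls to $m/T^{2/3}$, a saving of $T^{1/6}$.

Uniform false positives help in sparser graphs too. For $T=\sqrt m$ and $n=m^{3/4}$, Theorem 2.4 uses $\tilde O(m^{2/3})$ space, while general $\eta$-noise forces $\Omega(m^{3/4})$. For $T\ge m^{3/4}$, Theorem 2.4 attains the $\tilde O(\sqrt m)$ bound of [16], with two more passes but with a noisy oracle and no degree oracle.

## 4. Conclusion

An edge-triangle oracle with independent errors and any constant accuracy above one half reduces the space for triangle counting in sufficiently dense graphs by a polynomial factor in $T$. In the range of Corollary 3.5, we determined the resulting complexity up to lower-order factors.

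Three questions remain. First, Algorithm 1 takes exponential time, and we do not know whether the same space bounds are possible in polynomial time. Second, we do not know whether two passes suffice. Third, Theorem 3.4 uses unequal error probabilities and an order that depends on the labels. It therefore does not show that Theorem 2.4 is optimal for uniform false positives, nor that Theorem 2.3 is optimal when the order is fixed before the labels are drawn.
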